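# PARALLEL UNMASKING WITH HIDDEN SCHEDULES: MINIMAX LIMITS ON OUTPUT ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion language model with random batch sizes returns a sequence and discards its schedule. The known minimax constants for random schedules charge it as if the schedule were observed. We study how much hiding the schedule can gain, for decoders that commit independent draws from exact conditionals. Error is forward KL divided by the smaller of total and dual total correlation. With $n$ tokens and $\log n\ll K\ll n$ calls, the known guarantee $(1+o(1))\log(n/K)/K$ can be lowered by at most 14%: we prove a lower bound with constant $\frac12+\frac1{4\log2}=0.8606\ldots$. It holds for random schedules on every alphabet, and for adaptive decoders on alphabets of size at least $n/K+1$. Our two families of hard targets are exactly extremal for random schedules with three tokens and two calls, which closes an open interval at the value $0.456999\ldots$. When an additive $\log2$ is allowed and the alphabet is unrestricted, we find the best coefficient for every $n$ and $K$. In the regime above it is half the known one. Without that allowance, the leading constant remains between $0.8606$ and $1$.

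## 1 INTRODUCTION

Parallel unmasking saves model calls by sampling several tokens independently from their current conditionals, at the cost of the dependence within each batch. Anonymous (2027), our source paper, determines the best worst-case error per unit of dependence when batch sizes are chosen before the target is known. For $\log n\ll K\ll n$, the value is $(2+o(1))\log(n/K)/K$ for deterministic sizes and half of that for random sizes. The second result concerns *labelled* risk, in which KL is computed for each schedule and then averaged. A user sees only the mixture of the outputs, whose KL can be smaller. How far can the guarantee improve once this output error is measured?

Most schedule analyses control output error through the labelled loss (Li & Cai, 2025; Lavenant & Zanella, 2025; Chen et al., 2026; Zhao & Cai, 2026). Wen et al. (2026) prove lower bounds for deterministic adaptive decoders, where no mixing occurs. On particular known targets, mixing helps greatly. Li et al. (2026) reduce linear error to exponentially small error with four schedules. Wu (2026) reduces the rounds needed for balanced binary strings from order $(\log n)^2$ to the optimal order $\log\log n$. For the minimax output problem, the source treats only three tokens and two calls, and places the binary value in $[0.456999\ldots,1/2]$.

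Our approach distinguishes rare failures from large ones. The probability of an invalid output is linear in the schedule law, so mixing cannot hide rare failures. Large failures behave differently, since one good schedule in the mixture is enough to keep forward KL small.

We make three contributions.

- **A lower bound within 14% of the labelled guarantee.** For $\log n\ll K\ll n$, every random schedule has output risk at least $(0.8606-o(1))\log(n/K)/K$, even on binary sequences. Adaptive positions and sizes obey the same bound when the alphabet has at least $n/K+1$ symbols.
- **The exact three-token value.** With two calls, the lower endpoint of the source's interval is the true value on every alphabet. The proof is a sharp information inequality. It also shows that hiding strictly improves the labelled guarantee for $K=n-1$ at every length.
- **The exact coefficient up to one bit.** Over unrestricted alphabets and with an additive constant allowed, the optimal coefficient is the larger of two linear programs. A hidden fair coin attains it with constant $\log2$. On large alphabets, with $n$ large and $K\le\frac34\log n$, hiding gains nothing.

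## 2 Background and Motivation

**A single code is easy when the schedule is hidden.** The source's hard targets are Reed–Solomon codes. A code of dimension $k$ is sampled exactly whenever a batch ends after $k$ reveals. If that happens with probability $u>0$, output KL is at most $\log(1/u)$, while both dependence budgets grow with the alphabet. These targets can therefore have normalized output error near zero.

**Invalid outputs survive mixing.** For every target $p$ and output law $Q$, Jensen's inequality gives the standard bound

$$D_{\rm KL}(p\|Q)\ge-\log Q(\operatorname{supp}p)\ge 1-Q(\operatorname{supp}p).\tag{1}$$

We apply it to a single constraint on an unknown set of positions. The size of the set determines the stage at which the decoder may violate the constraint.

**A mixture nearly matches its best component.** If $Q\ge uQ'$ pointwise, then

$$D_{\rm KL}(p\|Q)\le D_{\rm KL}(p\|Q')+\log(1/u).\tag{2}$$

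The extra term is negligible for strongly dependent targets, but not for weakly dependent ones. This is why the problems with and without an additive allowance have different constants.

## 3 From schedule loads to output risk

Logarithms are natural. Let $n\ge3$ and $1\le K\le n$, and let $p$ be a law on $\mathcal X^n$, where $2\le|\mathcal X|<\infty$. Put $L=\log(n/K)$ and

$$\mathrm{TC}=\sum_iH(X_i)-H(X),\qquad \mathrm{DTC}=H(X)-\sum_iH(X_i\mid X_{-i}),\qquad \Delta=\min\{\mathrm{TC},\mathrm{DTC}\}.$$

**Decoders.** In each of at most $K$ rounds, a decoder receives the exact conditional of every masked coordinate given the revealed values. It selects a batch, samples its coordinates independently from those conditionals, and never revises them. Conditionals at null contexts are arbitrary.

An *adaptive decoder* may choose each batch using private randomness and everything it has received. It has no other access to $p$. A *schedule law* is the special case that draws boundaries $0=s_0<\dots<s_K=n$ in advance and cuts an independent uniform order of the positions at those boundaries.

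The output risk of a decoder with output law $Q_p$ is

$$\sup_{p\text{ non-product}}\frac{D_{\rm KL}(p\|Q_p)}{\Delta(p)}.$$

Write $R^{\rm out}_{n,K}(\mathcal X)$ and $R^{\rm ad}_{n,K}(\mathcal X)$ for its infima over schedule laws and adaptive decoders.

**Loads and labelled risk.** A schedule has load $d(i)=s_a-i$ for $s_{a-1}<i\le s_a$. For $1\le i<n$, let $\delta_i$ be the average of $I(X_u;X_v\mid X_S)$ over sets $S$ of size $i-1$ and distinct $u,v\notin S$. Lemma 3.1 of the source, building on Chen et al. (2026), states that for a fixed schedule

$$\mathbb E_{\rm order}D_{\rm KL}(p\|Q_{\rm order})=\sum_id(i)\delta_i,\qquad \mathrm{TC}=\sum_i(n-i)\delta_i,\qquad \mathrm{DTC}=\sum_ii\delta_i.\tag{3}$$

For a schedule law $\lambda$, let $\bar d_\lambda$ be its expected load. With $w_i=\min\{i,n-i\}$, define

$$R^{\rm lab}_{n,K}=\min_\lambda\max_{1\le i<n}\frac{\bar d_\lambda(i)}{w_i}.$$

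This is the source's labelled minimax value on large alphabets. Convexity and Eq. (3) give $R^{\rm ad}\le R^{\rm out}\le R^{\rm lab}$ on every alphabet. Theorem 5.1 of the source gives

$$R^{\rm lab}_{n,K}=(1+o(1))\frac LK\qquad(\log n\ll K\ll n).\tag{4}$$

## 4 Lower bounds for hidden schedules

**Theorem 4.1 (Limit on the gain from hiding).** Let $c_*=\frac12+\frac1{4\log2}$ and suppose $K/n\to0$. Uniformly over alphabets,

$$\boxed{R^{\rm out}_{n,K}(\mathcal X)\ge(c_*-o(1))\frac{L}{K+L}.}$$

The same bound holds for $R^{\rm ad}_{n,K}(\mathcal X)$ if $|\mathcal X|\ge n/K+1$. When also $K/\log n\to\infty$, the right side is $(c_*-o(1))R^{\rm lab}_{n,K}$.

**Two kinds of collision.** Associate a random ordered partition of $[n]$ with each decoder. For a schedule law, use its own batches. For an adaptive decoder, let $q$ be the largest even integer at most $|\mathcal X|$. Use the batches it forms when every conditional is uniform on $q$ fixed symbols. This is the shadow execution of the source's Appendix F.6.

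For $D\subseteq[n]$ with $|D|\ge2$, let $f(D)$ be the probability that the first batch meeting $D$ contains at least two points of $D$. Define $l(D)$ in the same way for the last batch meeting $D$. Set both to zero if $|D|<2$.

**Lemma 4.2 (Collisions force output error).** A decoder with output risk $R$ satisfies, for every $D$,

$$-\log\bigl(1-f(D)/2\bigr)\le R\log2.$$

It also satisfies $l(D)\le R$ if it is a schedule law, and $(1-1/q)^{|D|}l(D)\le R$ if it is adaptive.

The first bound comes from a bit shared by the positions in $D$. The second comes from forbidding one rare pattern on $D$. Both extend three-token examples in the source's Appendix H.

**Why the constant has two terms.** A set of density $z$ first appears after about $1/z$ reveals, and last appears about $1/z$ reveals before the end. The decoder must therefore protect a logarithmic range of length about $L$ at each end. If it spends $J\gg L$ calls at one end, the collision probability, averaged over scales, is at least about $L/(2J)$. Late collisions enter the risk with weight $1$ and early ones with weight $1/(2\log2)$. Sharing $K$ calls between the ends gives $c_*$. Appendix A has the proofs.

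## 5 The exact game for three tokens

For $(n,K)=(3,2)$, let $Q_t$ use batch sizes $(1,2)$ with probability $t$ and $(2,1)$ otherwise. Let $V(t)$ be its output risk. Lemma 4.2 with $D=[3]$ recovers the source's bound

$$V(t)\ge\max\{t,\ 1-\log_2(1+t)\}.\tag{5}$$

The two terms meet at $\rho=0.456999\ldots$, the solution of $2^{1-\rho}=1+\rho$. We prove that no target is harder at this weight.

**Theorem 5.1 (Exact output value).** Every law on three finite-valued coordinates satisfies

$$D_{\rm KL}(p\|Q_\rho)\le\rho\,\delta_1+0.89\,\delta_2\le\rho\,\mathrm{DTC}(p).\tag{6}$$

Consequently, on every alphabet,

$$\boxed{R^{\rm out}_{3,2}(\mathcal X)=\rho.}$$

The unique optimal weight is $t=\rho$, and $V(t)=t$ exactly when $t\in[\rho,1]$.

**Why convexity is not enough.** Convexity gives only $(1-\rho)\delta_1+\rho\delta_2$. For a pair of tokens alone, the coefficient $1-\rho$ is sharp, as a rare forbidden pair shows. With three tokens, either the forbidden pair remains dependent given the third, which costs $\delta_2$, or the third token changes the conditionals substantially. The next lemma quantifies this alternative.

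For distinct $i,j$, put

$$b_{ij}=\frac{p_i(X_i)p_j(X_j)}{p_{ij}(X_i,X_j)},\qquad \tau_{ij}=\mathrm{TV}\bigl(p_j(\cdot\mid X_i),p_j\bigr).$$

Let $\overline{\mathbb E}$ average over $X\sim p$ and the six ordered pairs, and write $\log_+=\max\{\log,0\}$.

**Lemma 5.2 (Three-variable constraint).** Every such law satisfies

$$\overline{\mathbb E}\,[\tau-2\tau^2]\le\delta_2+\overline{\mathbb E}\log_+b.$$

This is a quantitative relative of the double Markov lemma (Csiszár & Körner, 2011). By that lemma, $\delta_2=0$ makes the variables independent given a label that each of them determines. Equality holds in Lemma 5.2 when the label takes two values. Appendix B combines the constraint with a sharp bound for each conditional law.

Applying Eq. (6) inside a window of three reveals gives a consequence at every length.

**Corollary 5.3 (Strict gain with one merged pair).** For every $n\ge3$,

$$\sup_{\mathcal X}R^{\rm out}_{n,n-1}(\mathcal X)<R^{\rm lab}_{n,n-1}=\frac1{\lfloor n^2/4\rfloor}.$$

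## 6 Strong dependence and few calls

Optimize the two budgets separately:

$$A_{n,K}=\min_\lambda\max_{1\le i<n}\frac{\bar d_\lambda(i)}{n-i},\qquad B_{n,K}=\min_\lambda\max_{1\le i<n}\frac{\bar d_\lambda(i)}{i},\qquad S_{n,K}=\max\{A_{n,K},B_{n,K}\}.$$

Separate random schedules for TC and DTC appear in Zhao & Cai (2026). A hidden choice between optimal ones turns out to be unbeatable on strongly dependent targets.

**Theorem 6.1 (Exact coefficient with an additive allowance).** For every $n,K$, one schedule law satisfies, for all targets on all alphabets,

$$\boxed{D_{\rm KL}(p\|Q_p)\le S_{n,K}\,\Delta(p)+\log2.}\tag{7}$$

Conversely, there are targets on growing alphabets with arbitrarily large $\Delta(p)$ on which every adaptive decoder has $D_{\rm KL}(p\|Q_p)\ge S_{n,K}\Delta(p)$. Hence no alphabet-independent additive constant permits a smaller coefficient.

The hard targets place many Reed–Solomon codes in the same tokens, with multiplicities chosen so that every schedule pays. Codes with one nonzero $\delta_i$ are used by Chen et al. (2026), and their role in realizing averaged entropy profiles goes back to Chen et al. (2009).

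**Corollary 6.2 (Two call regimes).**

1. If $\log n\ll K\ll n$, then $S_{n,K}=(\frac12+o(1))L/K$.
2. If $R^{\rm lab}_{n,K}>1$, then $R^{\rm ad}_{n,K}(\mathcal X)=R^{\rm out}_{n,K}(\mathcal X)=R^{\rm lab}_{n,K}$ for all alphabets large enough in terms of $n,K$. The condition holds whenever $\log n\ge11$ and $K\le\frac34\log n$.

Since $c_*>1/2$, Theorem 4.1 shows that the additive term in Eq. (7) cannot be removed. Appendix C has the proofs.

## 7 Conclusion

For irrevocable decoding with exact conditionals and $\log n\ll K\ll n$, hiding a random schedule lowers the scale-free guarantee by at most 14%. With one additional bit of error it halves the coefficient, and over unrestricted alphabets this is optimal. For three tokens and two calls, the shared bit and the rare forbidden pattern determine the exact value. We have not determined the scale-free constant for long sequences, nor proved that it is below $1$.

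## REFERENCES

Anonymous. Parallel unmasking under unknown dependence: Exact minimax batching. Submission to ICLR, 2027.

Qi Chen, Chen He, Lingge Jiang, and Qingchuan Wang. Average entropy functions. arXiv:0904.1907, 2009.

Sitan Chen, Kevin Cong, and Jerry Li. Optimal inference schedules for masked diffusion models. In *COLT*, PMLR 336, pp. 1279–1311, 2026.

Imre Csiszár and János Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Second edition, Cambridge University Press, 2011.

Hugo Lavenant and Giacomo Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.

Da Li, Bo Jin, and Xiaopeng Wei. Randomization beyond deterministic adaptivity in parallel sampling. arXiv:2610.03335, 2026.

Gen Li and Changxiao Cai. Breaking AR's sampling bottleneck: Provable acceleration via diffusion language models. arXiv:2505.21400, 2025.

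Chuling Wen, Weijie Liang, Jian Lu, and Zhouchen Lin. Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. arXiv:2608.25505, 2026.

Tianyi Wu. KL before and after mixing: A round-complexity separation in parallel sampling. arXiv:2610.13924, 2026.

Yunxiao Zhao and Changxiao Cai. Adaptation to intrinsic dependence in diffusion language models. arXiv:2602.20126, 2026.

## A COLLISIONS AT UNKNOWN SCALES

### A.1 Proof of Lemma 4.2

Assume $k=|D|\ge2$.

**Shared bit.** Use symbols $1,\dots,q$, taking $q=2$ for a schedule law. Draw a fair bit $U$. Given $U$, the coordinates are independent. Those in $D$ are uniform on the symbols of parity $U$, and the rest are uniform on all $q$ symbols. Then

$$\mathrm{DTC}\le H(U)+H(X\mid U)-\sum_iH(X_i\mid U)=\log2.$$

All conditionals are uniform until a coordinate of $D$ is revealed. The run can therefore be coupled with the associated partition through the first batch meeting $D$. If that batch contains two points of $D$, their fresh parities disagree with probability $1/2$. Thus $Q_p(\operatorname{supp}p)\le1-f(D)/2$, and Eq. (1) gives the first claim.

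**Forbidden pattern.** Let $\mu$ be a product law in which each $i\in D$ has a marked symbol $y_i$ of probability $\epsilon\le1/2$. Let $g_i$ equal $1$ at $y_i$ and $-\epsilon/(1-\epsilon)$ elsewhere. Define

$$p_y(x)=\mu(x)\Bigl(1-\prod_{i\in D}g_i(x_i)\Bigr).$$

Since $|g_i|\le1$ and $\mathbb E_\mu g_i=0$, this is a probability law. It excludes $x_D=y$. While at least two coordinates of $D$ are masked, every one-coordinate conditional equals the corresponding marginal of $\mu$. Bounding KL by $\chi^2$ gives

$$\mathrm{TC}(p_y)=D_{\rm KL}(p_y\|\mu)\le\prod_{i\in D}\mathbb E_\mu g_i^2=\Bigl(\frac\epsilon{1-\epsilon}\Bigr)^k.$$

For a schedule law, take $\mu$ to be i.i.d. Bernoulli$(\epsilon)$ and mark the ones. Whenever the last batch meeting $D$ contains two of its points, all of $D$ is sampled from $\mu$. The output is therefore invalid with probability at least $\epsilon^kl(D)$. Eq. (1) gives $(1-\epsilon)^kl(D)\le R$. Let $\epsilon\downarrow0$.

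For an adaptive decoder, take $\mu$ uniform on $q$ symbols and $\epsilon=1/q$. Choose $y$ uniformly and independently of the shadow run. On the event defining $l(D)$, the run on $p_y$ can be coupled to agree with the shadow run until $D$ is filled. The probability of an invalid output, averaged over $y$, is thus at least $q^{-k}l(D)$. For each $y$, Eq. (1) bounds it by $R(q-1)^{-k}$. ∎

### A.2 Proof of Theorem 4.1

Harmonic averaging is also used for labelled lower bounds by the source and by Wu (2026). Here we average over the density of $D$.

Fix a decoder of finite risk $R$. Include each coordinate in $D$ independently with probability $z$. List the coordinates of the associated partition batch by batch. Let $c_j$ count the earlier places in the same batch as place $j$, and define $c'_j$ likewise for the reversed list. Summing over the places of the first two points of $D$ gives

$$\mathbb E_Df(D)=\mathbb E\sum_{j\ge2}c_jz^2(1-z)^{j-2}.$$

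The same formula holds for $l$ with $c'_j$. In the adaptive case, the weight $(1-1/q)^{|D|}$ multiplies its $j$th term by

$$(1-1/q)^2(1-z/q)^{n-j}\ge(1-1/q)^2(1-z)^{n/q}\ge(1-o(1))(1-z)^K,$$

because $q\ge n/K\to\infty$. Lemma 4.2 therefore implies, in both cases and uniformly in $z$,

$$\mathbb E\sum_jc_jz^2(1-z)^{j-2+K}\le(2\log2)R,\qquad \mathbb E\sum_jc'_jz^2(1-z)^{j-2+K}\le(1+o(1))R.\tag{8}$$

Integrate over $[0,1]$ against $\omega(z)=\sum_{r=K}^{n-1}(1-z)^r$, whose mass is $\sum_{r=K}^{n-1}1/(r+1)\le L$. The beta integrals telescope:

$$\int_0^1z^2(1-z)^{j-2+K}\omega(z)\,dz=\frac1{(j+2K-1)(j+2K)}-\frac1{(j+K+n-1)(j+K+n)}.$$

Keep only $j\le m=\lfloor n/L\rfloor$. The second fraction is then at most $((m+2K)/n)^2=o(1)$ times the first. Define

$$T=\sum_{j\le m}\frac{c_j}{(j+2K-1)(j+2K)},$$

and define $T'$ with $c'_j$. Eq. (8) yields

$$\mathbb ET\le(1+o(1))(2\log2)RL,\qquad \mathbb ET'\le(1+o(1))RL.\tag{9}$$

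The batches cut the first $m$ places into $J\le K$ pieces. For a piece $\{s+1,\dots,e\}$, put $u=s+2K$, $v=e+2K$, and $h=\log(v/u)$. Its contribution to $T$ is

$$\sum_{r=u+1}^v\frac{r-u-1}{(r-1)r}=\sum_{r=u+1}^v\frac1r-1+\exp(-h).$$

The numbers $h$ sum to $\ell=\log((m+2K)/(2K))=(1+o(1))L$. The harmonic terms sum to at least $\ell-1/(2K)$.

For $h\ge0$ we have $h-1+\exp(-h)\ge h^2/(2+h)$, because $(2+h)\exp(-h)-2+h$ is nondecreasing and vanishes at zero. Cauchy–Schwarz now gives

$$T\ge\frac{\ell^2}{2J+\ell}-\frac1{2K}\ge(1-o(1))\frac{L^2}{2J+L}.$$

The last step is uniform over $J\le K$, since $K\ell^2/(2K+\ell)\to\infty$. The same estimate holds for $T'$ with its number of pieces $J'$.

Jensen's inequality and Eq. (9) imply

$$R\,(2\mathbb EJ+L)\ge(1-o(1))\frac L{2\log2},\qquad R\,(2\mathbb EJ'+L)\ge(1-o(1))L.$$

The first and last $m$ places are eventually disjoint, and at most one batch meets both. Hence $J+J'\le K+1$. Adding the two inequalities gives

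$$2R\,(K+1+L)\ge(1-o(1))\,2c_*L,$$

which is the stated bound. The final sentence of the theorem follows from Eq. (4). ∎

## B THE SHARP THREE-VARIABLE INEQUALITY

Restrict each coordinate to its marginal support. For $\{i,j,k\}=\{1,2,3\}$, define on the support of $p$

$$a_i=\frac{p_{ij}\,p_{ik}}{p_i\,p}=\frac{p(X_k\mid X_i)}{p(X_k\mid X_i,X_j)}.$$

The sampler-to-target ratio is $a_i$ when $i$ is revealed first and alone. It is $b_{ij}$ when $\{i,j\}$ is the first batch. Moreover,

$$\overline{\mathbb E}[-\log b]=\delta_1,\qquad\overline{\mathbb E}[-\log a]=\delta_2.$$

### B.1 Proof of Lemma 5.2

Let $\mu=p_1p_2p_3$, $e_{ij}=\min\{1,p_{ij}/(p_ip_j)\}$, and $r_{ij}=1-e_{ij}$. Then $\mathbb E_\mu[r_{ij}\mid X_i]=\tau_{ij}$.

Multiply $1\le e_{ik}e_{jk}+r_{ik}+r_{jk}$ by $r_{ij}$ and integrate against $\mu$:

$$\mathbb E\tau_{ij}\le\mathbb E_\mu[r_{ij}e_{ik}e_{jk}]+\mathbb E[\tau_{ij}\tau_{ik}]+\mathbb E[\tau_{ji}\tau_{jk}].\tag{10}$$

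The probability law $\nu=p_{ik}p_{jk}/p_k$ dominates $\mu\,e_{ik}e_{jk}$ and equals $a_kp$ on the support of $p$. Using $1-x\le-\log x$,

$$\mathbb E_\mu[r_{ij}e_{ik}e_{jk}]\le1-\mathbb E_\nu e_{ij}\le1-\mathbb E_p[a_ke_{ij}]\le\mathbb E_p[-\log a_k+\log_+b_{ij}].$$

Average Eq. (10) over ordered pairs. Each of its last two terms averages to at most $\overline{\mathbb E}\tau^2$, by $xy\le(x^2+y^2)/2$. ∎

### B.2 Scalar bounds

Define

$$\psi(b)=\rho\log b-\log(\rho+(1-\rho)b),\qquad\sigma(b)=\frac\rho{\rho+(1-\rho)b}.$$

Then $\psi'(b)=(\rho+\sigma(b)-1)/b$ and $\psi(1)=0$. The equation defining $\rho$ says that $\psi(1/2)=0$. Put

$$\alpha=\psi'(\tfrac12)=2\rho-\frac{2(1-\rho)}{1+\rho},\qquad \beta=-\psi'(1)=1-2\rho,\qquad\kappa_0=\alpha-\beta,\qquad s_*=\sigma(\tfrac13)=\frac{3\rho}{1+2\rho}.$$

From $0.4569<\rho<0.4571$ we obtain

$$0.168<\alpha<0.17,\qquad0.081<\kappa_0<0.085,\qquad s_*<0.717,\qquad\rho+s_*-1>0.173.\tag{11}$$

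Let $\Psi=\psi$ on $[1/3,\infty)$. For $0<b<1/3$, let $\Psi(b)=\psi(1/3)+(\rho+s_*-1)\log(3b)$. This function is continuously differentiable.

**Lemma B.1.** For $0\le x<1$, $b\ge1$, and $0\le\kappa\le\kappa_0$:

- (a) $\Psi(1-x)\le\alpha(x-2x^2)$;
- (b) $\Psi(1-x)\le\beta x-0.08x^2$;
- (c) $\Psi(b)+\alpha\log b\le(\kappa_0-\kappa)(b-1)+\frac52\kappa^2$.

*Proof.* For $0<y\le1$ we have $\rho+(1-\rho)y\ge y$, so

$$\psi'''(y)=\frac{2\rho}{y^3}-\frac{2(1-\rho)^3}{(\rho+(1-\rho)y)^3}\ge\frac{2(\rho-(1-\rho)^3)}{y^3}>0.$$

(a) The quadratic $F(y)=\alpha(1-y)(2y-1)$ matches $\psi$ at $1$ and matches both $\psi$ and $\psi'$ at $1/2$. The Hermite remainder formula gives, for some $\xi\in(0,1]$,

$$\psi(y)-F(y)=\frac{\psi'''(\xi)}6\bigl(y-\tfrac12\bigr)^2(y-1)\le0.$$

On $(0,1/3]$, Eq. (11) gives $\Psi'>0.519>3\alpha\ge F'$. Hence $\Psi\le F$ there as well.

(b) On $[1/3,1]$, we have $\psi''\le\psi''(1)=(1-\rho)^2-\rho<-0.16$. On $(0,1/3)$, we have $\Psi''(y)<-0.173/y^2<-0.16$. Integrate twice from $1$.

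(c) Let $g(y)=\psi(e^y)+\alpha y$ for $y\ge0$. Then

$$g(0)=0,\qquad g'(y)=\sigma(e^y)-(\rho-\kappa_0),\qquad g''(y)=-\sigma(e^y)(1-\sigma(e^y)).$$

The concave function $g(y)-(\kappa_0-\kappa)y$ has slope $\kappa$ at zero. It is maximized at the point $y_*$ where $\sigma(e^{y_*})=\rho-\kappa$. On $[0,y_*]$, we have $\sigma\in[0.37,0.46]$ and so $g''\le-1/5$. The maximum is at most $\kappa y_*-y_*^2/10\le\frac52\kappa^2$. Finally use $\log b\le b-1$. ∎

### B.3 A bound for one conditional law

**Lemma B.2.** Let $P\ll M$ be finite probability laws. Put $b=M/P$ on the support of $P$ and $\tau=\mathrm{TV}(P,M)$. Then

$$\mathbb E_P[\Psi(b)+\alpha\log_+b]\le\alpha(\tau-2\tau^2).$$

*Proof.* Put $x=(1-b)_+$, $u=P(b<1)$, and $v=\mathbb E_Px^2$. Then

$$\mathbb E_Px=\tau,\qquad\mathbb E_P(b-1)_+\le\tau,\qquad\tau^2\le uv.$$

Choose $\kappa=\min\{\kappa_0,2\alpha\tau\}$. By Lemma B.1(c), the event $\{b\ge1\}$ contributes at most

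$$(\kappa_0-\kappa)\tau+10\alpha^2\tau^2(1-u).$$

Suppose $\kappa=2\alpha\tau$. Using Lemma B.1(b) on $\{b<1\}$ and $\beta+\kappa_0=\alpha$, the whole expectation is at most

$$\alpha\tau-2\alpha\tau^2-0.08v+10\alpha^2u(1-u)v.$$

The claim follows because $10\alpha^2u(1-u)\le\frac52\alpha^2<0.08$.

Otherwise $\kappa=\kappa_0$. Lemma B.1(a) bounds the expectation by

$$\alpha\tau-2\alpha\tau^2-2\alpha(v-\tau^2)+10\alpha^2\tau^2(1-u).$$

The claim follows because $v-\tau^2\ge(1-u)v\ge(1-u)\tau^2$ and $10\alpha^2<2\alpha$. ∎

### B.4 Proof of Theorem 5.1

The ratio $Q_\rho/p$ is the average of $\rho a_i+(1-\rho)b_{ij}$ over ordered pairs. Hence

$$D_{\rm KL}(p\|Q_\rho)\le\overline{\mathbb E}\bigl[-\log(\rho a_i+(1-\rho)b_{ij})\bigr].$$

For $a,b>0$, put $b'=\max\{b,1/3\}$ and $s=\sigma(b')\le s_*$. We have

$$\rho a+(1-\rho)b=(\rho+(1-\rho)b')\Bigl(sa+(1-s)\frac b{b'}\Bigr).$$

Concavity of the logarithm and the definition of $\Psi$ give

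$$-\log(\rho a+(1-\rho)b)\le-\rho\log b+\Psi(b)-s\log a.$$

For $b=b_{ij}$, the weight $s$ depends only on $(X_i,X_j)$. Given these values, the expectation of $-\log a_i$ is a KL divergence and is nonnegative. We may therefore replace $s$ by $s_*$ after taking expectations:

$$D_{\rm KL}(p\|Q_\rho)\le\rho\delta_1+s_*\delta_2+\overline{\mathbb E}\Psi(b).$$

Apply Lemma B.2 with $P=p_j(\cdot\mid X_i)$ and $M=p_j$, and then apply Lemma 5.2:

$$\overline{\mathbb E}\Psi(b)\le\alpha\,\overline{\mathbb E}[\tau-2\tau^2-\log_+b]\le\alpha\delta_2.$$

Since $s_*+\alpha<0.89<2\rho$ and $\mathrm{DTC}=\delta_1+2\delta_2$, this proves Eq. (6).

Convexity also gives

$$D_{\rm KL}(p\|Q_\rho)\le(1-\rho)\delta_1+\rho\delta_2\le\rho(2\delta_1+\delta_2)=\rho\,\mathrm{TC}.$$

Thus $V(\rho)\le\rho$. By Eq. (5), $V(\rho)=\rho$ and $V(t)>\rho$ for every other $t$. Finally, $V$ is convex and $V(1)\le1$ by Eq. (3), so $V(t)\le t$ on $[\rho,1]$. Eq. (5) gives equality there, and gives $V(t)>t$ for $t<\rho$. ∎

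### B.5 Proof of Corollary 5.3

When $K=n-1$, schedule $i$ merges reveals $i$ and $i+1$ and has labelled loss $\delta_i$. The optimal labelled law is $\lambda_i=w_i/W$, where $W=\sum_iw_i=\lfloor n^2/4\rfloor$.

For $i\le n-2$, let $\nu_i$ choose schedule $i$ with probability $1-\rho$ and schedule $i+1$ otherwise. Condition on the order outside places $i,i+1,i+2$. Those three coordinates are generated by $Q_\rho$ applied to their conditional law, and all other coordinates are generated exactly. Convexity, the chain rule, and Eq. (6) bound the output KL of $\nu_i$ by $\rho(\delta_i+2\delta_{i+1})$. This equals its labelled loss minus

$$G_i=(1-2\rho)\delta_i-\rho\delta_{i+1}.$$

Since $\lambda\ge\nu_i/W$, convexity bounds the output KL of $\lambda$ by

$$\frac1W\Bigl(\sum_jw_j\delta_j-\max\{0,G_1,\dots,G_{n-2}\}\Bigr).$$

For every nonzero $\delta\ge0$, this is strictly less than $\mathrm{DTC}/W$. If $\delta_{n-1}>0$, use $w_{n-1}<n-1$. Otherwise the last nonzero $\delta_i$ has $G_i>0$. By homogeneity and compactness, the bound is at most $(1-\eta_n)\mathrm{DTC}/W$ for some $\eta_n>0$ independent of the alphabet. It is also at most $\mathrm{TC}/W$.

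The law $\lambda'_i=(n-i)/\binom n2$ has TC coefficient $1/\binom n2<1/W$ and a finite DTC coefficient. Mixing a sufficiently small positive weight of $\lambda'$ into $\lambda$ makes both coefficients smaller than $1/W$. ∎

## C STRONGLY DEPENDENT TARGETS

### C.1 Proof of Theorem 6.1

Choose by a fair coin between laws attaining $A_{n,K}$ and $B_{n,K}$. Eqs. (2) and (3) give

$$D_{\rm KL}(p\|Q_p)\le\min\{A_{n,K}\mathrm{TC},\,B_{n,K}\mathrm{DTC}\}+\log2,$$

which implies Eq. (7).

For the converse, put $v_k=k$ for all $k$ if $S_{n,K}=B_{n,K}$, and $v_k=n-k$ otherwise. The corresponding finite game has a rational optimal dual strategy. Clearing denominators gives integers $m_1,\dots,m_{n-1}\ge0$, not all zero, such that every schedule satisfies

$$\sum_km_kd(k)\ge S_{n,K}\sum_km_kv_k.\tag{12}$$

This also holds with fewer than $K$ batches, since adding a boundary cannot increase a load.

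Fix a prime $q\ge n$. For each $k$, take $m_k$ independent uniform polynomials of degree below $k$ over $\mathbb F_q$. Token $i$ lists all their values at the $i$th of $n$ distinct field points. In a component of dimension $k$, any $k$ values are uniform and determine the others. Therefore

$$\mathrm{TC}=\log q\sum_km_k(n-k),\qquad\mathrm{DTC}=\log q\sum_km_kk.$$

Fix the decoder's private randomness and a supported output $x$. Together they determine the batches along the only run that could produce $x$. Let $d$ be the load of those batches. In a component of dimension $k$, that run draws $k+d(k)$ uniform symbols and the remaining symbols are forced. Its probability of producing $x$ is therefore

$$p(x)\,q^{-\sum_km_kd(k)}\le p(x)\exp\bigl(-S_{n,K}\Delta(p)\bigr),$$

by Eq. (12). Averaging over the private randomness preserves this bound, so $D_{\rm KL}(p\|Q_p)\ge S_{n,K}\Delta(p)$. Multiplying all $m_k$ by a large integer makes $\Delta(p)$ arbitrarily large. ∎

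### C.2 Proof of Corollary 6.2

**A lower bound on $B_{n,K}$.** Fix an integer $1\le a<n$ and put $\Lambda=\log(n/a)$. The batches cut $\{a,\dots,n\}$ into at most $K$ pieces. A piece $\{s+1,\dots,r\}$ satisfies

$$\sum_{i=s+1}^r\frac{d(i)}{i(i+1)}=\frac{r+1}{s+1}-1-\sum_{i=s+1}^r\frac1i.$$

The ratios $(r+1)/(s+1)$ multiply to $(n+1)/a$. Pad them with ones to obtain $K$ ratios and apply AM–GM. Use also $\sum_{i=a}^n1/i\le\Lambda+1/a$ and $\sum_{i=a}^{n-1}1/(i+1)\le\Lambda$. Averaging over a law attaining $B_{n,K}$ gives

$$\Lambda B_{n,K}\ge K(e^{\Lambda/K}-1)-\Lambda-\frac1a.\tag{13}$$

**Part 1.** Taking $a=K$ in Eq. (13) gives $B_{n,K}\ge L/(2K)-1/(KL)$.

For the upper bounds we use one-sided versions of the source's randomly shifted logarithmic grid. Now put

$$a=\lceil K/L\rceil,\qquad h=\frac{\log(n/a)}{K-a-1}=(1+o(1))\frac LK=o(1).$$

Draw $U$ uniformly from $[0,h)$ and let $y_j=ae^{U+jh}$ for $j\in\mathbb Z$.

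For DTC, use the boundaries $1,\dots,a$ and $\lfloor y_j\rfloor$ for $0\le j\le K-a-2$. There are at most $K-1$ of them, and we add others if needed. Loads vanish for $i\le a$. For $i>a$, the next grid point is $ie^Z$ with $Z$ uniform on $[0,h)$. Either its floor is a boundary or it is at least $n$. Thus $d(i)\le i(e^Z-1)$, and

$$B_{n,K}\le\frac{e^h-1}h-1=(1+o(1))\frac h2.$$

For TC, use the boundaries $n-1,\dots,n-a$ and $n-\lceil y_j\rceil$ for the same $j$, discarding zero. Loads vanish for $n-i\le a$. For $r=n-i>a$, the preceding grid point is $re^{-Z}$, again with $Z$ uniform on $[0,h)$. Its reflected ceiling is a boundary at or after $i$, unless the grid point is below $a$, in which case we use $n-a$. Hence $d(i)\le r(1-e^{-Z})\le rZ$ and $A_{n,K}\le h/2$. This proves Part 1.

**Part 2.** Every schedule has $d(i)\le n-i$. Using a law that attains $B_{n,K}$ therefore gives $R^{\rm lab}_{n,K}\le\max\{1,B_{n,K}\}$. If $R^{\rm lab}_{n,K}>1$, then on any alphabet large enough to contain one target from Appendix C.1,

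$$R^{\rm lab}_{n,K}\le S_{n,K}\le R^{\rm ad}_{n,K}(\mathcal X)\le R^{\rm out}_{n,K}(\mathcal X)\le R^{\rm lab}_{n,K}.$$

Finally, take $a=1$ in Eq. (13). The function $(e^x-1)/x$ is increasing, so for $K\le\frac34\log n$ and $\log n\ge11$,

$$R^{\rm lab}_{n,K}\ge B_{n,K}\ge\tfrac34\bigl(e^{4/3}-1\bigr)-1-\frac1{\log n}>1.095-\frac1{11}>1.\qquad∎$$
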